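# The Price of Certifying a State Estimator Offline: Optimal Separation Bounds via Annealed Private Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *separation bound* predicts the cost of a feedback loop from quantities measured while the state estimator is disconnected. Pacelli and Majumdar derived such a bound for the exponential mechanism of differential privacy. This paper asks which controller admits the *best* separation bound on long horizons, and answers the question for linear systems. Let an estimator with bounded, arbitrarily state-dependent errors have offline root-mean-square error $\sigma$. The smallest excess cost per step that a causal controller can guarantee is of order $\sigma^{(2d+4)/(3d+4)}$, where $d$ is the dimension of the subspace that estimation errors can reach. The upper and lower bounds match up to constants. The rate is attained by a differentially private controller with heavy-tailed, periodically annealed noise. Stationary linear-Gaussian Gibbs controllers can guarantee no better than order $1/\log(1/\sigma)$.

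## I. Introduction

A learned state estimator is usually tested before it is trusted. The robot runs on ground-truth feedback, the estimator runs alongside, and its error is logged. Once the estimator closes the loop, its errors change which states are visited, and the robot may settle in a region that the test barely sampled. Pacelli and Majumdar [1] proposed randomized control as a bridge between the two settings. For a bounded-rational (Gibbs) controller, they bound the *online* cost by the *offline* cost plus a term involving the offline estimation error. That term is the exponential of a sum over time steps, so it deteriorates quickly with the horizon.

Their analysis takes the form of the controller as given. However, the controller determines both where the estimator is tested and how the loop recovers from its mistakes. This raises a design question that appears to be new: *given the offline error of an estimator, what is the best online cost that any controller can guarantee over an arbitrarily long deployment?*

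**Statement of Contributions.** For every linear system with a stabilizing nominal gain, this paper proves the following.

- A private controller with offline excess cost $O(\eta)$ amplifies the offline mean-square error by a factor $O(\eta^{-(2d+2)/(d+2)})$, at every horizon. The estimator need not be continuous or unbiased (Theorem 1).
- No causal controller achieves a better trade-off, even with unlimited memory. The minimax cost is therefore of order $\sigma^{(2d+4)/(3d+4)}$ (Theorem 2 and Corollary 1).
- Stationary linear-Gaussian controllers achieve no polynomial rate, whatever their gain and noise covariance (Proposition 1).
- If the designer may also choose the test distribution at no cost, the rate for $d\ge3$ improves only to $\sigma^{(2d+4)/(3d+2)}$ (Theorem 3).

## II. Related Work

Three lines of research bear on the question, and each supplies an idea used below.

### A. Differential Privacy and Robust Control

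The offline and online problems, and the use of metric privacy [3] to relate them, come from [1]. The controller there is the exponential mechanism [2]. The controller here perturbs the estimate with noise whose law is insensitive to *rescaling* as well as translation. Nissim, Raskhodnikova and Smith [4] used this pair of properties to calibrate noise to smooth sensitivity. In this paper, insensitivity to rescaling lets the offline test cover the larger region visited online.

### B. Perception-Based Control and Imitation Learning

Dean and Recht [5] show that errors on a null set can destabilize a deterministic loop, and so they work with uniform error bounds. Bozkurt et al. [6] bound the suboptimality of certainty equivalence through the conditional estimation error at each history. The guarantees below need only an average offline error and a coarse uniform bound, which need not be small.

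The same feedback-induced shift causes compounding error in imitation learning [7], [8]. Noise injection [9] is a known remedy, with guarantees under smoothness and stability hypotheses [10], [11]. Horizon-free bounds are available in terms of the Hellinger distance between whole trajectories [12], but that distance need not stay small when a fixed per-step error persists. These works do not determine a horizon-uniform minimax rate in terms of per-step mean-square error.

### C. Corrupted Markov Chains and Annealing

The closest horizon-free result is due to Gaitonde and Mossel [13]. They show that random restarts protect a stationary distribution from corruptions that are small in total variation on average under that distribution. A controller cannot restart a state that it observes incorrectly, and it pays for noise according to its size. These constraints produce the dimension-dependent exponent.

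Cao et al. [14] show that Langevin dynamics is fragile under small mean-square drift errors. Proposition 1 is an elementary control analogue. Annealing, and the analysis of the first large error, are borrowed from score-based sampling [15], [16]. The lower bound disguises sensor errors as disturbances, an idea familiar from undetectable attacks on control systems [17].

## III. Notation

The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. Sets and events are in boldface, functionals are double-struck, and $\mathbb E[V;\mathbf A]:=\mathbb E[V1_{\mathbf A}]$. Balls are centered at the origin. The variables $N_0,N_1,\dots$ are independent and uniform on the unit ball of $\mathbb R^n$. Positive constants $c,C$ depend only on the matrices $(A,B,K)$ below and may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$. All maps are measurable.

## IV. Optimal Offline Certification

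### A. Problem Statement

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^n,\quad 0\le t<T .$$
Fix a nominal gain $K$ such that $F:=A-BK$ has spectral radius below one and $G:=-BK\neq0$. Define
$$\mathbf Y_t:=\operatorname{range}[G,FG,\dots,F^{t-1}G],\qquad \mathbf Y_0:=\{0\},\qquad d:=\dim\mathbf Y_n .$$
Then $\mathbf Y_t=\mathbf Y_n$ for $t\ge n$. If $(A,B)$ is controllable and $K$ has full row rank, then $d=n$.

Performance is measured by
$$\mathbb J:=\frac1T\sum_{t<T}\mathbb E|U_t+KX_t|^2 .$$
Suppose $K$ is an LQR gain, the terminal cost is given by the stationary Riccati solution, and the disturbances have conditional mean zero. Completing the square then shows that $\mathbb J$ is, up to constant factors, the excess cost per step over optimal control with perfect information.

A *scenario* is a joint law for $X_0$, the disturbances $W_t$, and error maps $e_t:\mathbb R^n\to\mathbb R^n$, with $|X_0|,|W_t|,|e_t(x)|\le1$. The estimate is $\hat X_t=X_t+e_t(X_t)$. This includes the time-varying estimation mechanisms of [1] when their errors are bounded, and it also allows correlated sensor noise. A *controller* computes $U_t$ from all the observations it has received and a random seed independent of the scenario.

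In the *offline* run, the controller observes the true state $X_t^{\rm off}$. This run has cost $\mathbb J^{\rm off}$ and test error
$$\mathbb M:=\frac1T\sum_{t<T}\mathbb E|e_t(X_t^{\rm off})|^2 .$$
In the *online* run, the same controller observes $\hat X_t$ and has cost $\mathbb J^{\rm on}$. Write $\Delta\mathbb J:=\mathbb J^{\rm on}-\mathbb J^{\rm off}$. The best certifiable cost is
$$\mathbb V_T(\sigma):=\inf_{\text{controllers}}\ \sup_{\text{scenarios with }\mathbb M\le\sigma^2}\mathbb J^{\rm on}.$$

Let $X^\circ_0=X_0$ and $X^\circ_{t+1}=FX^\circ_t+W_t$ be the nominal trajectory, and set $Y_t:=X_t-X_t^\circ$. In either run,
$$Y_0=0,\qquad Y_{t+1}=FY_t+B(U_t+KX_t),\qquad \sum_{t<T}\mathbb E|Y_t|^2\le CT\,\mathbb J . \tag{1}$$
The last statement is Young's convolution inequality, since $\sum_\ell\|F^\ell B\|<\infty$.

### B. Stationary Gibbs Controllers

With linear dynamics, quadratic cost and a Gaussian prior, the exponential mechanism is an affine feedback with additive Gaussian noise [1, Appendix D]. Its stationary form is
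$$U_t=-K'\hat X_t+\zeta_t,\qquad \zeta_t\ \text{i.i.d. Gaussian}. \tag{2}$$

**Proposition 1.** For all sufficiently small $\sigma$, every controller of the form (2) satisfies
$$\sup_T\ \sup_{\mathbb M\le\sigma^2}\mathbb J^{\rm on}\ \ge\ \frac{c}{\log(1/\sigma)} .$$
If $\zeta_t=0$, the left side is at least $c$.

*Proof.* See Appendix A.

Gaussian noise rarely carries the state far from the nominal trajectory. The test therefore misses a distant trap, and the deployed robot does not escape from it.

### C. The Annealed Mechanism

Fix $\theta$ strictly between the spectral radius of $F$ and $1$. For a noise budget $\eta\in(0,1]$, set
$$b:=\frac d{d+2},\qquad s:=\sqrt\eta,\qquad L:=\lceil\eta^{-b}\rceil .$$
At the start of a run, draw three independent variables, also independent of the $N_t$:

- a scale $\Lambda$ with density $3\lambda^{-4}$ on $[1,\infty)$;
- a phase $\Phi$ uniform on $\{0,\dots,L-1\}$;
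- a threshold $\Xi$ uniform on $[0,1]$.

Call the times in $\Phi+L\mathbb Z$ *peaks*, and define
$$R_t:=\max\{s,\ \theta^{\operatorname{dist}(t,\,\Phi+L\mathbb Z)}\},\qquad r_t:=s^{1-b}R_t^{\,b},\qquad S_t:=\begin{cases}R_t,&\Xi\le (r_t/R_t)^2,\\ r_t,&\text{otherwise.}\end{cases}$$
Note that $s\le r_t\le S_t\le R_t\le1$.

**Definition (Annealed Mechanism).** The annealed mechanism applies
$$U_t=-K(\hat X_t+Z_t),\qquad Z_t:=\Lambda S_tN_t .$$

The quantity $R_t$ sets the width of a tube around the nominal trajectory. At each peak the tube is wide enough to contain the state whatever the estimator has done, and it then contracts. The amplitude $r_t$ prevents the state from concentrating on a small part of the tube. The occasional amplitude $R_t$ makes the offline test explore all of it.

**Proposition 2.** Over any $k$ time steps, the map from estimates to inputs is $(\rho,0)$-differentially private in the sense of [1], with
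$$\rho(x,\hat x)=(nk+3)\log\Big(1+\eta^{-1/2}\max_t|x_t-\hat x_t|\Big).$$
That is, replacing $x$ by $\hat x$ changes the probability of any event by a factor of at most $e^{\rho(x,\hat x)}$.

*Proof.* See Appendix A.

**Remark 1.** The robustness proof uses privacy with respect to scale, rather than Proposition 2. Comparing densities gives, for $f\ge0$ and $a\ge1$,
$$\mathbb E f(a\Lambda)\le a^3\,\mathbb Ef(\Lambda). \tag{3}$$
Because $\Lambda$ is drawn once, this factor does not compound over time.

### D. The Optimal Separation Bound

**Theorem 1.** For every $\eta\in(0,1]$, every horizon and every scenario, the annealed mechanism satisfies
$$\mathbb J^{\rm off}\le C\eta,\qquad 0\le\Delta\mathbb J\le C\,\eta^{-\frac{2d+2}{d+2}}\ \mathbb M .$$
The bounds on $X_0$ and $W_t$ are not needed.

*Proof.* See Appendices B and C.

The gap is linear in the test error and vanishes for a perfect estimator. The next result shows that its coefficient cannot be improved.

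**Theorem 2.** For all sufficiently small $\eta$ and all $T\ge2L$, there is a single scenario in which every controller satisfies
$$\mathbb M\le C\eta^{1+b}\,(\eta+\mathbb J^{\rm off}),\qquad \mathbb J^{\rm on}\ge c\,\eta .$$

**Corollary 1.** For all sufficiently small $\sigma$ and all $T\ge\sigma^{-2/3}$,
$$\boxed{\ \mathbb V_T(\sigma)\asymp\sigma^{\frac{2d+4}{3d+4}}\ }$$
and the upper bound holds for every $T$. Moreover, let $\epsilon>0$ be sufficiently small. If a controller satisfies $\mathbb J^{\rm on}\le\epsilon+\Gamma\,\mathbb M$ for all horizons and all deterministic scenarios, then $\Gamma\ge c\,\epsilon^{-(2d+2)/(d+2)}$.

*Proof.* See Appendix D for both statements.

A heuristic explains the exponent. With noise energy $\eta$, a trap of radius $r$ at unit distance has offline probability about $\eta r^d$, and it holds the state for about $r^2/\eta$ steps. Steering the state into it costs only about $\eta$ in total squared test error, because the larger steering errors occur at states that the test rarely visits. Each trapped step thus costs the estimator about $\eta r^d+\eta^2/r^2$ in test error. The minimum over $r$ has order $\eta^{(2d+2)/(d+2)}$.

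**Remark 2.** The disturbances in Theorem 2 serve only to mislead controllers that monitor their observations. For controllers equal to $-K\hat X_t$ plus a function of the seed, the same error maps work with $X_0=W_t=0$.

If disturbances of arbitrary size are allowed, the lower bound for general controllers also holds with conditional mean zero, where $\mathbb J$ measures excess LQR cost. To see this, multiply each $W_t$ by an independent mean-zero variable that equals $1$ with probability $1-\delta$. Each cost retains at least a fraction $(1-\delta)^T$ of its value, and $\mathbb M$ increases by at most $T\delta$. Then take $\delta$ small.

## V. Extension to Designed Test Distributions

One might attribute the slow rate to testing only along the controller's own trajectories. Suppose the designer may instead choose arbitrary laws $\nu_t$ on $\mathbb R^n$, at no cost, and measure
$$\tilde{\mathbb M}:=\frac1T\sum_{t<T}\mathbb E|e_t(X_t^\circ+\tilde Y_t)|^2,$$
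where $\tilde Y_t\sim\nu_t$ is independent of the scenario. Define $\tilde{\mathbb V}_T(\sigma)$ as before, using $\tilde{\mathbb M}$ and minimizing over both the controller and the test laws.

**Theorem 3.** Let $d\ge3$. For all sufficiently small $\sigma$ and all $T\ge\sigma^{-2/3}$,
$$\tilde{\mathbb V}_T(\sigma)\asymp\sigma^{\frac{2d+4}{3d+2}} .$$
The annealed mechanism with $b=(d-2)/(d+2)$ attains this rate.

*Proof.* See Appendix E.

## VI. Examples

The table evaluates the rates for a nominal gain of full row rank. The middle rows use dynamics considered in [1], without obstacles.

| System | $d$ | Test on offline runs | Best designed test |
|---|---|---|---|
| Scalar plant | 1 | $\sigma^{6/7}$ | not treated |
| Planar single integrator | 2 | $\sigma^{4/5}$ | not treated |
| Linearized planar quadrotor | 6 | $\sigma^{8/11}$ | $\sigma^{4/5}$ |
| Limiting exponent | $\infty$ | $\sigma^{2/3}$ | $\sigma^{2/3}$ |

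If the errors do not depend on the state, the controller $-K\hat X_t$ has cost at most $\|K\|^2\sigma^2$. The whole difference between the exponent $2$ and those in the table is therefore due to state-dependent error.

## VII. Conclusion

This paper determines, up to constants, how much closed-loop performance an offline mean-square test can certify for a linear system. Private control yields a separation bound that is independent of the horizon and optimal among all causal controllers. The stationary Gaussian form of the exponential mechanism falls far short of that optimum.

**Future Work.** The constants obtained here may grow rapidly with the dimension, and the guarantees are expectations over runs. The lower bounds use time-varying error maps, so time-invariant estimators may admit a better exponent. Estimators that remember past states, nonlinear plants, and designed tests for $d\le2$ are not covered.

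## Appendix A. Proof of the Propositions

*Proof of Proposition 1.* Let $\delta$ be the supremum. We may assume $\delta\le\delta_0$ for a small constant $\delta_0$, since otherwise both claims hold.

Take $T=1$ and a perfect estimator. The choice $X_0=0$ gives $\mathbb E|\zeta_0|^2\le\delta$, and unit vectors $X_0$ then give $\|K-K'\|\le2\sqrt\delta$. Put $F':=A-BK'$ and $g:=\|G\|/4$. For small $\delta_0$, we have $\sum_\ell\|F'^\ell\|\le C$, and some unit vector $v$ has $|BK'v|\ge2g$.

Now let $X_0=W_t=0$. Each $X_t^{\rm off}$ is Gaussian with second moment at most $C\delta$, so
$$p:=\sup_t\mathbb P\{|X^{\rm off}_t|\ge g\}\le Ce^{-c/\delta}.$$
Suppose $p\le\sigma^2/6$, and take $T=\lceil2/\sigma^2\rceil\le3/\sigma^2$. Set $\bar y_0=0$ and $\bar y_{t+1}=F'\bar y_t-BK'\bar e_t$, choosing $\bar e_t\in\{v,-v\}$ so that $|\bar y_{t+1}|\ge2g$. Use the error maps
$$e_0\equiv\bar e_0,\qquad e_t(x)=\bar e_t\,1\{|x|\ge g\}\quad(t\ge1).$$
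Then $\mathbb M\le1/T+p\le\sigma^2$.

With probability at least $1-Tp\ge1/2$, all offline states have norm below $g$. On this event, induction shows that the online run with the same noise has $X_t=\bar y_t+X_t^{\rm off}$, so $|X_t|>g$ for $1\le t<T$. By (1), $\mathbb J^{\rm on}\ge c$ with $c$ independent of $\delta_0$. This is a contradiction when $\delta_0$ is small.

Hence $Ce^{-c/\delta}>\sigma^2/6$, which is the first claim. If $\zeta_t=0$, then $p=0$ and the contradiction forces $\delta>\delta_0$. ∎

*Proof of Proposition 2.* Condition on $(\Phi,\Xi)$ and integrate out $\Lambda$. The $k$ noise vectors have joint density proportional to
$$\max\{1,\ \max_t|z_t|/S_t\}^{-(nk+3)}.$$
Since $S_t\ge s$, translation by $x-\hat x$ changes the maximum by a factor of at most $1+\max_t|x_t-\hat x_t|/s$. The resulting bound on probability ratios is preserved by averaging over $(\Phi,\Xi)$ and by applying $-K$. ∎

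## Appendix B. Two Density Estimates

Consider
$$Y_0=0,\qquad Y_{i+1}=FY_i+G(E_i+h_iN_i),$$
where the $h_i>0$ are deterministic and $E_i$ is any function of $N_0,\dots,N_{i-1}$. Then $Y_t\in\mathbf Y_t$. Fix $t$ and $h>0$, and let $k:=\min\{t,n\}$. Densities refer to Lebesgue measure on $\mathbf Y_t$. For $t=0$ this is read as the unit point mass, and both lemmas are trivial.

**Lemma 1.** If $h_i\ge h$ for $t-k\le i<t$, then $Y_t$ has density at most $Ch^{-\dim\mathbf Y_t}$.

*Proof.* For $1\le\ell\le k$, let $\Pi_\ell$ be the orthogonal projection onto $\mathbf Y_\ell\cap\mathbf Y_{\ell-1}^\perp$. These subspaces decompose $\mathbf Y_t$. Inputs after time $t-\ell$ contribute an element of $\mathbf Y_{\ell-1}$ to $Y_t$, so
$$\Pi_\ell Y_t=\Pi_\ell\big(F^\ell Y_{t-\ell}+F^{\ell-1}GE_{t-\ell}\big)+h_{t-\ell}\,\Pi_\ell F^{\ell-1}G\,N_{t-\ell}.$$
The first term, and every $\Pi_{\ell'}Y_t$ with $\ell'>\ell$, is determined by $N_0,\dots,N_{t-\ell-1}$. The map $\Pi_\ell F^{\ell-1}G$ is onto the range of $\Pi_\ell$. Given those variables, $\Pi_\ell Y_t$ therefore has density at most $Ch^{-\operatorname{rank}\Pi_\ell}$. Multiply these bounds over $\ell=k,\dots,1$. ∎

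**Lemma 2.** Suppose $E_i\equiv0$, $h_i\le\theta^{-(t-i)}h$ for all $i<t$, and $h_i\ge\theta^nh$ for $t-k\le i<t$. Then the law of $Y_t$ is at least $c$ times the uniform law on the ball of radius $c_0h$ in $\mathbf Y_t$. Here $c_0>0$ is a constant, which may be taken no larger than
$$C_0:=2\sum_{\ell\ge1}\|F^{\ell-1}G\|\,\theta^{-\ell}<\infty .$$

*Proof.* Rescale so that $h=1$. Split $Y_t=\sum_{\ell=1}^t F^{\ell-1}Gh_{t-\ell}N_{t-\ell}$ into the independent parts $Y^{\rm new}$, with $\ell\le k$, and $Y^{\rm old}$.

The vector $(h_{t-\ell}N_{t-\ell})_{\ell\le k}$ has density at least $c$ on a fixed neighborhood of zero. The part $Y^{\rm new}$ is its image under a linear map onto $\mathbf Y_t$, and only $n$ such maps occur. Hence $Y^{\rm new}$ has density at least $c$ on a ball of constant radius $2c_0$, where we may take $c_0\le C_0$.

Choose a constant $k'\geq n$ with $\sum_{\ell>k'}\|F^{\ell-1}G\|\theta^{-\ell}\le c_0/2$. With probability at least $c$, we have $|N_{t-\ell}|\le c_0/C_0$ for all $k<\ell\le\min\{k',t\}$. On that event $|Y^{\rm old}|\le c_0$. Convolving the two laws proves the lemma. ∎

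## Appendix C. Proof of Theorem 1

The claims are preserved by averaging, so fix a realization of the scenario. Let $E_t:=e_t(X_t)$ be the online error. Online,
$$Y_{t+1}=FY_t+G(E_t+Z_t),$$
and offline the same recursion holds without $E_t$. The schedule satisfies
$$\theta^{|t-i|}\le R_i/R_t\le\theta^{-|t-i|}. \tag{4}$$
Steps 1–3 are valid for any fixed $b\in(0,1)$.

**Step 1: the cost of the noise.** We have $\mathbb E\Lambda^2=3$ and $\mathbb E[S_t^2\mid\Phi]\le2r_t^2$. Averaging over the phase gives
$$\mathbb E r_t^2\le\eta+\frac{2\eta^{1-b}}{L(1-\theta^{2b})}\le C\eta . \tag{5}$$
Thus $\mathbb J^{\rm off}=\frac1T\sum_t\mathbb E|KZ_t|^2\le C\eta$. Since $N_t$ is centered and independent of $(E_t,\Lambda,S_t)$,
$$\Delta\mathbb J=\frac1T\sum_{t<T}\mathbb E|KE_t|^2\ \ge0 .$$

**Step 2: reduction to errors inside the tube.** Let $\mathbf T_t:=\{|Y_t|\le C_0\Lambda R_t\}$. Let $\tau\in(t-L,t]$ be the latest peak, and put $\tau_+:=\max\{\tau,0\}$.

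We claim that $\mathbf T_t$ holds whenever $|E_i|\le R_i$ for all $\tau_+\le i<t$. Errors before $\tau$ satisfy $|E_i|\le1=R_\tau$. So by (4), every $i<t$ has
$$|E_i|\le\theta^{-(t-i)}R_t,\qquad |Z_i|\le\theta^{-(t-i)}\Lambda R_t .$$
Unrolling the recursion and using $\Lambda\ge1$ proves the claim.

It follows that, on every sample path,
$$|E_t|^2\le\sum_{i\ge0,\ t-L<i\le t}\frac{|E_i|^2}{R_i^2}\,1_{\mathbf T_i}.$$
If $\mathbf T_t$ holds, the term $i=t$ suffices. Otherwise there is a first $i\in[\tau_+,t)$ with $|E_i|>R_i$. The claim applied at time $i$ shows that $\mathbf T_i$ holds, so this term exceeds $1\ge|E_t|^2$. Summing over $t$ gives
$$\Delta\mathbb J\le\frac{CL}T\sum_{t<T}q_t,\qquad q_t:=\mathbb E\big[|E_t|^2R_t^{-2};\mathbf T_t\big]. \tag{6}$$

**Step 3: the online state is spread out.** Let $m_t(\varrho)$ be the average of $|e_t(X_t^\circ+y)|^2$ over the ball of radius $\varrho$ in $\mathbf Y_t$. Condition on $(\Lambda,\Phi,\Xi)$. By (4), Lemma 1 applies with $h=\theta^n\Lambda r_t$. Integrate its density bound over the ball of radius $C_0\Lambda R_t$. Since $\dim\mathbf Y_t\le d$ and $r_t\le R_t$,
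$$q_t\le C\,\mathbb E\Big[R_t^{-2}(R_t/r_t)^d\,m_t(C_0\Lambda R_t)\Big]. \tag{7}$$

**Step 4: the offline state covers the tube.** Given $(\Lambda,\Phi)$, the event $\Xi\le\theta^{2n}(r_t/R_t)^2$ has probability $\theta^{2n}(r_t/R_t)^2$. By (4), it forces $S_i=R_i$ for $t-n\le i<t$. On this event Lemma 2 applies to the offline run with $h=\Lambda R_t$. Together with (3) for $a=C_0/c_0$, this gives
$$\mathbb E|e_t(X_t^{\rm off})|^2\ge c\,\mathbb E\big[(r_t/R_t)^2m_t(c_0\Lambda R_t)\big]\ge c\,\mathbb E\big[(r_t/R_t)^2m_t(C_0\Lambda R_t)\big].$$
For $b=d/(d+2)$ we have $(R_t/r_t)^{d+2}=R_t^2/\eta$, or equivalently
$$R_t^{-2}(R_t/r_t)^d=\eta^{-1}(r_t/R_t)^2 .$$
Hence (7) yields $q_t\le C\eta^{-1}\mathbb E|e_t(X_t^{\rm off})|^2$. Substituting into (6) and using $L\le2\eta^{-b}$ gives $\Delta\mathbb J\le C\eta^{-1-b}\,\mathbb M$. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

In this appendix the radii follow an increasing schedule. For $0\le j<L$, put
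$$R_j:=\min\{1,2^js\},\qquad r_j:=s^{1-b}R_j^b,\qquad a_j:=\eta/r_j^2=\max\{4^{-bj},\eta^b\}.$$
The $a_j$ are nonincreasing, $a_0=1$, and $\sum_{j<L}a_j\le C$. For small $\eta$, we have $R_j=1$ for $j\ge L/2$, so $a_{L-1}=\eta^b$. Steps 1–3 are valid for any fixed $b\in(0,1)$.

**Step 1: a random plan.** Let $v$ be a unit vector with $|Gv|=\|G\|$. Using fresh variables $N_j$, define a *plan* by
$$\bar y_0=0,\qquad \bar e_j=\kappa R_j(\pm v+N_j/2),\qquad \bar y_{j+1}=F\bar y_j+G\bar e_j .$$
The sign is chosen so that $\langle F\bar y_j,\pm Gv\rangle\ge0$. The constant $\kappa>0$ is small enough that $|\bar e_j|\le R_j$ and $|\bar y_j+\bar e_j|\le1/(1+\|F\|)$ always hold.

The sign choice gives $|\bar y_{j+1}|\ge\kappa\|G\|R_j/2$. Thus $|\bar y_j|\ge2c_1R_j$ for $j\ge1$, where $c_1:=\kappa\|G\|/8$. Since $r_j/R_j=(s/R_j)^{1-b}$, there is a constant $j_0\ge n$ such that, for small $\eta$, we have $j_0\le L/2$ and $r_j\le c_1R_j$ for all $j\ge j_0$. For such $j$ and every fixed $y\in\mathbb R^n$,
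$$|y-\bar y_j|\le r_j\ \Longrightarrow\ |y|\ge c_1R_j,\qquad\quad \mathbb P\{|y-\bar y_j|\le r_j\}\le C(r_j/R_j)^d. \tag{8}$$
The second statement is Lemma 1 with $h=\kappa2^{-n-1}R_j$.

**Step 2: the scenario.** Divide time into consecutive i.i.d. *episodes*. Each has four independent ingredients:

- a length $D\in\{1,\dots,L\}$ with $\mathbb P\{D>j\}=a_j$ for $j<L$;
- a plan;
- a label, *decoy* or *flat*, each with probability $1/2$;
- a coin that is *armed* with probability $\eta$.

An episode is an *attack* if it is flat, armed, and of length $L$. This has probability $\eta^{1+b}/2$.

At step $j$ of an episode that begins at time $t$, set $X^\circ_{t+j}=\bar y_j+\bar e_j$ in a decoy and $X^\circ_{t+j}=0$ in a flat episode. This nominal trajectory is generated by $X_0=X_0^\circ$ and $W_t=X^\circ_{t+1}-FX^\circ_t$, all of norm at most one. During an attack, let
$$e_{t+j}(x)=\bar e_j\,1\{|x-\bar y_j|\le r_j\}.$$
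At all other times the estimator is exact.

Let $\mathbf B_t$ be the event that an episode begins at $t$. On $\mathbf B_t$, the length, plan, label and coin refer to that episode. Three facts will be used.

- Given $\mathbf B_t$, these ingredients are independent of the *history*, meaning the seed and the earlier episodes. By (1), the history determines $Y_t$ and all observations before $t$.
- For each fixed $u$, the events $\mathbf B_t\cap\{D>u-t\}$, $t\le u$, are disjoint.
- The episodes beginning by time $T-L$ have total length at least $T/2$. Wald's identity and $\mathbb ED\le C$ therefore give $\sum_{t\le T-L}\mathbb P(\mathbf B_t)\ge cT$.

**Step 3: the online cost is large.** Fix $t\le T-L$ and work on $\mathbf B_t$. Let $Y'_j$ be the online value that $Y_{t+j}$ would take if this episode were a decoy of length $L$. It depends only on the history and the plan. By causality, $Y_{t+j}=Y_j'$ in every decoy with $D>j$. Hence
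$$a_j\,\mathbb E[|Y_j'|^2;\mathbf B_t]=2\,\mathbb E[|Y_{t+j}|^2;\ \mathbf B_t,\ \text{decoy},\ D>j].$$
Let $\mathbf H_t:=\mathbf B_t\cap\{|Y'_j|\le r_j\text{ for all }j<L\}$. Markov's inequality, the identity $r_j^{-2}=a_j/\eta$, and disjointness give
$$\sum_{t\le T-L}\mathbb P(\mathbf H_t)\ \ge\ cT-\frac2\eta\sum_{u<T}\mathbb E|Y_u|^2. \tag{9}$$

Suppose $\mathbf H_t$ holds and the episode is an attack. We show by induction that $Y_{t+j}=\bar y_j+Y_j'$ and that the controller has the same observations as in the decoy. The identity holds at $j=0$. If it holds at $j$, the error $\bar e_j$ is triggered, and
$$\hat X_{t+j}=\bar y_j+\bar e_j+Y_j'.$$
This is the state, and hence the observation, in the decoy. The controller therefore applies the same input. The true state differs from the decoy state by $-\bar e_j$, so (1) gives
$$Y_{t+j+1}=F\bar y_j+G\bar e_j+Y'_{j+1}=\bar y_{j+1}+Y'_{j+1}.$$
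This completes the induction.

By (8), such an episode has $|Y_{t+j}|\ge c_1$ for all $L/2\le j<L$. Given $\mathbf B_t$, being an attack is independent of $\mathbf H_t$. Since episodes do not overlap,
$$\sum_{u<T}\mathbb E|Y_u|^2\ \ge\ c_1^2\Big\lfloor\frac L2\Big\rfloor\frac{\eta^{1+b}}2\sum_{t\le T-L}\mathbb P(\mathbf H_t)\ \ge\ c\,\eta\sum_{t\le T-L}\mathbb P(\mathbf H_t).$$
Combining this with (9) gives $\sum_{u<T}\mathbb E|Y_u|^2\ge c\eta T$. By (1), $\mathbb J^{\rm on}\ge c\eta$.

**Step 4: the offline error is small.** Steps $j<j_0$ of attacks have $|\bar e_j|^2\le C\eta$, so they contribute at most $C\eta^{2+b}$ to $\mathbb M$.

Let $j\ge j_0$. On $\mathbf B_t\cap\{\text{flat},\,D>j\}$, the offline state $X^{\rm off}_{t+j}=Y^{\rm off}_{t+j}$ equals a function $Y''_j$ of the history alone. For $b=d/(d+2)$ we have $(r_j/R_j)^d=a_j$. By (8), averaging over the plan at a fixed $y$ gives
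$$\mathbb E\big[|\bar e_j|^2\,1\{|y-\bar y_j|\le r_j\}\big]\le Ca_jR_j^2\,1\{|y|\ge c_1R_j\}\le Ca_j|y|^2 .$$
Therefore
$$\begin{aligned}\mathbb E\big[|e_{t+j}(X^{\rm off}_{t+j})|^2;\ \mathbf B_t,\ \text{attack}\big]&\le C\eta^{1+b}a_j\,\mathbb E[|Y''_j|^2;\mathbf B_t]\\&=2C\eta^{1+b}\,\mathbb E\big[|Y^{\rm off}_{t+j}|^2;\ \mathbf B_t,\ \text{flat},\ D>j\big].\end{aligned}$$
Sum over $t$ and $j\ge j_0$ with $t+j<T$, and use disjointness and (1). These steps contribute at most $C\eta^{1+b}\mathbb J^{\rm off}$ to $\mathbb M$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Note that $2/(2+b)=(2d+4)/(3d+4)$. Theorem 1 with $\eta=\sigma^{2/(2+b)}$ gives the upper bound.

For the lower bound, take $\eta=c'\sigma^{2/(2+b)}$ with $c'$ a small constant. Since $2b/(2+b)<2/3$, the condition $T\ge2L$ holds for small $\sigma$. Consider any controller in the scenario of Theorem 2.

- If $\mathbb J^{\rm off}>\eta$, set all error maps to zero. The new scenario has $\mathbb M=0$ and $\mathbb J^{\rm on}>\eta$.
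- Otherwise $\mathbb M\le C\eta^{2+b}\le\sigma^2$ and $\mathbb J^{\rm on}\ge c\eta$.

For the last assertion, the assumed inequality extends to random scenarios by averaging. Applied with zero errors, it gives $\mathbb J^{\rm off}\le\epsilon$. Choose $\eta\asymp\epsilon$ so that Theorem 2 gives $\mathbb J^{\rm on}\ge2\epsilon$. Then $\epsilon\le\Gamma\,\mathbb M\le C\Gamma\epsilon^{2+b}$. ∎

## Appendix E. Proof of Theorem 3

Set $b=(d-2)/(d+2)\in(0,1)$, so that $2/(2+b)=(2d+4)/(3d+2)$. Since $d(1-b)-2=2b$, any radii with $r=s^{1-b}R^b$ satisfy
$$R^{-2}(R/r)^d=r^2/\eta^2. \tag{10}$$

*Upper bound.* Use the annealed mechanism with this $b$. To sample $\nu_t$, draw $\Lambda$ and, independently, a phase with probability proportional to its value of $r_t^2$. Then draw $\tilde Y_t$ uniformly from the ball of radius $C_0\Lambda R_t$ in $\mathbf Y_t$.

Fix a realization of the scenario. By (5), then (10) and (7),
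$$\mathbb E|e_t(X_t^\circ+\tilde Y_t)|^2=\frac{\mathbb E[r_t^2\,m_t(C_0\Lambda R_t)]}{\mathbb Er_t^2}\ge\frac c\eta\,\mathbb E[r_t^2\,m_t(C_0\Lambda R_t)]\ge c\,\eta\,q_t .$$
Steps 1 and 2 of Appendix C now give $\mathbb J^{\rm on}\le C\eta+C\eta^{-1-b}\,\tilde{\mathbb M}$. Take $\eta=\sigma^{2/(2+b)}$.

*Lower bound.* Use the scenario of Appendix D with this $b$. Steps 1–3 there give $\mathbb J^{\rm on}\ge c\eta$ for every controller.

During an attack $X^\circ=0$, so the test point is independent of the plan. By (8) and (10), the mean-square test error at step $j\ge j_0$ is at most
$$CR_j^2(r_j/R_j)^d=C\eta a_j,$$
whatever the test law. Including the steps $j<j_0$, each attack contributes at most $C\eta$ in total. An attack begins at any given time with probability at most $\eta^{1+b}$, so $\tilde{\mathbb M}\le C\eta^{2+b}$. Take $\eta=c'\sigma^{2/(2+b)}$ with $c'$ small. As in Corollary 1, $T\ge2L$ holds for small $\sigma$. ∎
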